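# The Critical Sample Size for the Likelihood Equations of a Widely Separated Normal Mixture in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $m$ normal densities on $\mathbb R^n$ is fitted to $N$ observations, with unrestricted covariance matrices. We let $n\to\infty$ with $m$ and the true proportions $\alpha_i^o$ fixed, and suppose that the overlap of the components tends to zero. Let $\rho$ be the limit of $(n^2/8N)\max_{i\ne j}(1/\alpha_i^o+1/\alpha_j^o)$, assumed finite. If $\rho<1$, the likelihood equations have a unique consistent solution. The Peters–Walker procedure converges to it, for each step-size in $(0,2)$, from a neighborhood whose size does not depend on $n$. The threshold is sharp. For two components with equal true covariances, and with the expected number of ambiguous observations tending to infinity, the rate of the EM iteration tends to $\rho$ when $\rho<1$. When $\rho>1$, the number of consistent local maxima is at least exponential in that expected number.

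## 1. Introduction.

Suppose that $x_1,\dots,x_N\in\mathbb R^n$ are drawn independently from

$$p^o=\sum_{i=1}^m\alpha_i^op_i^o ,$$

where $p_i^o$ is the normal density with mean $\mu_i^o$ and covariance matrix $\Sigma_i^o$. For a trial value $\Theta=(\alpha_i,\mu_i,\Sigma_i)_{i\le m}$ with normal densities $p_i$, write

$$q_i=\alpha_ip_i,\qquad p=\sum_iq_i,\qquad r_{ki}=\frac{q_i(x_k)}{p(x_k)} .$$

The stationary points of $L=\sum_k\log p(x_k)$, subject to $\sum\alpha_i=1$, are the solutions of the likelihood equations

$$\alpha_i=\frac1N\sum_kr_{ki},\qquad \mu_i=\frac{\sum_kr_{ki}x_k}{\sum_kr_{ki}},\qquad \Sigma_i=\frac{\sum_kr_{ki}(x_k-\mu_i)(x_k-\mu_i)^T}{\sum_kr_{ki}}. \tag{1}$$

With $\Phi_1(\Theta)$ denoting the right-hand sides, Peters and Walker [13] proposed the procedure

$$\Theta^{(l+1)}=\Phi_\epsilon(\Theta^{(l)}),\qquad \Phi_\epsilon(\Theta)=(1-\epsilon)\Theta+\epsilon\,\Phi_1(\Theta). \tag{2}$$

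For $\epsilon=1$ this is a variant of the EM algorithm [7] with the same local rate (see Xu [20]).

The classical theory, in which $n$ is fixed and $N\to\infty$, makes three assertions. Exactly one solution of (1) is consistent (Chanda [5]; Peters and Walker [13]). The procedure converges locally to that solution for small $\epsilon$ [13], and in fact for $0<\epsilon<2$ [14]. Finally, the rate for $\epsilon=1$ tends to zero as the components become widely separated (see Redner and Walker [15] and Ma, Xu and Jordan [12]). The theory does not say how large $N$ must be. This matters because there are about $mn^2/2$ parameters.

Balakrishnan, Wainwright and Yu [3], Zhao, Li and Sun [21], and Kwon and Caramanis [11] give finite-sample guarantees for known or spherical covariances. Other authors have studied multiple solutions. Day [6] found nearly singular ones, Améndola, Drton and Sturmfels [2] constructed samples with arbitrarily many, and Jin et al. [10] found bad local maxima of the population likelihood. None of these results concerns multiplicity among consistent solutions. Candès and Sur [4] found an exact critical sample size for the existence of the estimate in logistic regression, where the log-likelihood is concave. We know of no counterpart for the uniqueness of the consistent solution of (1).

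We show that, for mixtures whose overlap tends to zero as $n\to\infty$, the critical sample size is

$$N_*=\frac{n^2}{8}\max_{i\ne j}\Big(\frac1{\alpha_i^o}+\frac1{\alpha_j^o}\Big). \tag{3}$$

For equal proportions this is asymptotically half the number of parameters. Let $\rho=\lim N_*/N$. If $\rho<1$, the first two classical assertions hold for arbitrary true covariances (Theorem 1).

Theorem 2 gives the converse for two components with equal true covariances, when the expected number of ambiguous observations tends to infinity. In that case the third assertion fails for $0<\rho<1$: the rate tends to $\rho$, and the best step-size tends to $2/(2-\rho)$. For $\rho>1$ the first assertion fails, and there are exponentially many consistent local maxima, each of which attracts the procedure. It follows that the constant in (3) cannot be lowered for any $m$ or any proportions.

The cause is the influence of an observation on its own classification. Through the estimated covariances, a change in its weight $r_{k2}$ changes its own log-odds by $4\rho$ times as much, while the logistic function has maximal slope $1/4$. A similar self-influence is known to create fixed points of the $k$-means algorithm [16], [17], and it underlies the leave-one-out analysis of regression by El Karoui et al. [8]. Most of our work goes into showing that the influence of ambiguous observations on one another is negligible.

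## 2. The iterative procedure in high dimension.

Let $y_k$ be the unobserved class of $x_k$, and let $y_{ki}$ be the indicator of $y_k=i$. Put $b_i(x)=\log\big(p^o(x)/q_i^o(x)\big)\ge0$ and $b_{ki}=b_i(x_k)$. The *overlap* is

$$\omega=E\big(1-e^{-b_{ky_k}}\big)=\sum_{i\ne j}\int \frac{q_i^oq_j^o}{p^o}.$$

It lies between the Bayes error and twice the Bayes error. Our standing assumption is the following.

**(A)** *The number $m\ge2$ and the proportions $\alpha_i^o>0$ are fixed. As $n\to\infty$, one has $n^2/2N\to\kappa\in[0,\infty)$ and $\omega\to0$.*

The true means and covariances are otherwise arbitrary, and $\omega$ may tend to zero arbitrarily slowly. Set

$$\beta=\tfrac14\max_{i\neq j}(1/\alpha_i^o+1/\alpha_j^o),\qquad \rho=\kappa\beta .$$

We abbreviate "with probability tending to 1" to w.h.p. Constants $C$ depend only on $m,\alpha^o,\kappa$ and on any subscripts shown. Euclidean length is written $|\cdot|$. We allow the $\alpha_i$ to be arbitrary positive numbers, since (1) forces them to sum to 1.

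Write $\nu_i=(\Sigma_i^o)^{-1/2}(\mu_i-\mu_i^o)$ and $I+E_i=(\Sigma_i^o)^{-1/2}\Sigma_i(\Sigma_i^o)^{-1/2}$. For $\delta\le1/2$, let $B(\delta,R)$ be the set of $\Theta$ such that, for all $i$,

$$|\alpha_i/\alpha_i^o-1|\le\delta,\qquad|\nu_i|\le\delta,\qquad\|E_i\|_{op}\le\delta,\qquad\|E_i\|_F\le R .$$

An estimate is *consistent* if, for some $R$ and every $\delta$, it lies in $B(\delta,R)$ w.h.p. One cannot ask for $R\to0$ when $\kappa>0$, because $\|E_i\|_F^2$ is of order $n^2/N$ even for the sample covariance of a known class.

Let $\mathcal Q$ be the space of polynomials of degree at most 2 on $\mathbb R^n$. We shall use three elementary facts.

**(a)** There is an absolute constant $C_0$ such that $\int e^{|v|/C_0}\varphi\le2$ whenever $\varphi$ is a normal density, $v\in\mathcal Q$ and $\int v^2\varphi\le1$.

**(b)** If $\Theta\in B(\delta,R)$ and $v\in\mathcal Q$, then $\operatorname{Var}_{p_i}v=(1+O(\delta))\operatorname{Var}_{p_i^o}v$. The norms of $L^2(p_i)$ and $L^2(p_i^o)$ agree on $\mathcal Q$ within a factor $C_R$.

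**(c)** On $B(\delta,R)$, the polynomial $h_i=\log(q_i/q_i^o)$ has norm at most $C_R$ in $L^2(p_i^o)$. For each $\gamma\ge1$ there are $\delta$ and $M$, depending on $\gamma$ and $R$, such that $\int e^{\gamma|h_i|}p_i^o\le M$ on $B(\delta,R)$.

To verify (b), note that under the law $N(\nu,S)$ the polynomial $z^TAz+a^Tz$ has mean $\operatorname{tr}AS+\nu^TA\nu+a^T\nu$ and variance $2\operatorname{tr}(AS)^2+(a+2A\nu)^TS(a+2A\nu)$. Facts (a) and (c) follow on diagonalizing $A$ and using the chi-square moment generating function. For $h_i$ one has $A=\frac12(I-(I+E_i)^{-1})$, so that $\|A\|_{op}\le\delta$ and $\|A\|_F\le R$, and the mean is $O(1+R^2)$.

Let $\hat\Theta$ be the *labelled estimate*, consisting of the frequencies, sample means and sample covariances of the true classes. Let $\hat\Theta^{(k)}$ be the same estimate computed without $x_k$. The second-moment matrix of $M\ge n$ independent standard normal vectors is within $C\sqrt{n/M}$ of $I$ in operator norm, with probability at least $1-2e^{-n}$ [19, Theorem 4.6.1]. Deleting any one observation changes the standardized estimates by $o_P(1)$ in Frobenius norm, uniformly in $k$. Hence there is a constant $R_0$ such that, for every $\delta$, w.h.p. $\hat\Theta$ and all the $\hat\Theta^{(k)}$ lie in $B(\delta,R_0-1)$.

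Moreover, w.h.p.

$$\max_{k,i}\big|\log\hat q_i(x_k)-\log\hat q_i^{(k)}(x_k)\big|\le C. \tag{4}$$

For $i\ne y_k$ only the frequency changes. For $i=y_k$, let $M$ be the size of the class and $d$ the squared Mahalanobis distance of $x_k$ under $\hat p_i^{(k)}$. Then $d=O(n+\log N)$ for all $k$ w.h.p., and the rank-one update formula gives

$$\log\frac{\hat p_i(x_k)}{\hat p_i^{(k)}(x_k)}=\frac{d(d+1)}{2(M+d)}-\frac n2\log\Big(1-\frac1M\Big)-\frac12\log\Big(1+\frac dM\Big).$$

This proves (4). We also note that, for any function $F\ge0$,

$$E\big[F(x_k)e^{-b_{ki}}\big]=\alpha_i^o\int Fp_i^o\le\int Fp_i^o. \tag{5}$$

We now take $\hat\Theta$ as the origin of coordinates. Represent $\Theta$ by $f\in\mathcal Q^m$, where $q_i=\hat q_ie^{f_i}$, and put $\|f\|^2=\sum_i\int f_i^2\hat q_i$. The solutions of (1) are the critical points of $\Lambda=L/N-\sum_i\alpha_i$. A strict local maximum of $\Lambda$ is a strict local maximum of $L$ subject to $\sum\alpha_i=1$. Since $N\int v\hat q_i=\sum_ky_{ki}v(x_k)$ for $v\in\mathcal Q$,

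$$\Lambda=\text{const}+G-\Psi, \tag{6}$$

where

$$G(f)=\frac1N\sum_k\log\sum_i\hat r_{ki}\,e^{f_i(x_k)-f_{y_k}(x_k)},\qquad \Psi(f)=\sum_i\int(e^{f_i}-1-f_i)\,\hat q_i .$$

Let $\operatorname{Var}_k(u)$ be the variance of $u=(u_1,\dots,u_m)$ under the weights $r_{k1},\dots,r_{km}$. Differentiation gives

$$\langle\nabla G,v\rangle=\frac1N\sum_{k,i}(r_{ki}-y_{ki})v_i(x_k),\qquad\langle\nabla^2G\,v,v\rangle=\frac1N\sum_k\operatorname{Var}_k\big(v(x_k)\big). \tag{7}$$

By (a) and Schwarz's inequality, $\nabla^2\Psi(f)=I+O(\|f\|)$ for small $\|f\|$.

Let $a_i=\alpha_i/\hat\alpha_i$, and for the moment let $\nu_i,E_i$ be formed relative to $\hat\Theta$. In the orthonormal Hermite basis, $\nabla\Psi(f)$ has the blocks

$$\sqrt{\hat\alpha_i}\,\big(a_i-1,\ a_i\nu_i,\ a_i(E_i+\nu_i\nu_i^T)/\sqrt2\big).$$

We identify $\Theta-\hat\Theta$ with the linear part $\sqrt{\hat\alpha_i}\,(a_i-1,\nu_i,E_i/\sqrt2)$. This defines the norm $\|\cdot\|$ on differences of parameters. By the inverse function theorem, on a ball of radius independent of $n$, the three coordinate systems $\Theta-\hat\Theta$, $f$ and $\nabla\Psi(f)$ are related by maps with derivative $I+O(\|f\|)$.

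The EM update $\Theta^+$ of $\Theta$ is given by the moment equations

$$\nabla\Psi(f^+)=\nabla G(f). \tag{8}$$

One obtains $\Phi_1(\Theta)$ from $\Theta^+$ by adding $(\mu_i^+-\mu_i)(\mu_i^+-\mu_i)^T$ to $\Sigma_i^+$. This term has derivative zero at a solution. At any solution, therefore,

$$\nabla\Phi_\epsilon\ \text{ is similar to }\ (1-\epsilon)I+\epsilon\,(\nabla^2\Psi)^{-1}\nabla^2G. \tag{9}$$

The eigenvalues of $(\nabla^2\Psi)^{-1}\nabla^2G$ are real and non-negative. The least of them is 0, as one sees by taking $v_1=\dots=v_m$ in (7).

## 3. The uniqueness and convergence results.

Put $\lambda(\epsilon)=\max\{\epsilon-1,\ 1-\epsilon+\epsilon\rho\}$.

**Theorem 1.** *Assume (A) and $\rho<1$. Let $R\ge R_0$, $0<\epsilon<2$ and $\lambda(\epsilon)<\lambda<1$. There are $\delta>0$ and $C'$, independent of $n$, such that the following hold w.h.p.*

*(i) $B(\delta,R)$ contains exactly one solution $\Theta^*$ of (1). It is a strict local maximum of $L$, and $\|\Theta^*-\hat\Theta\|=o_P(1)$. In particular it is consistent.*

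*(ii) From every starting value in $B(\delta,R)$, the iterates (2) are well defined and satisfy $\|\Theta^{(l)}-\Theta^*\|\le C'\lambda^l$.*

The proof uses three lemmas. For $c\in\mathbb R^N$ define

$$D_i(c)=\sup\Big\{\sum_kc_kv(x_k):v\in\mathcal Q,\ \int v^2\hat p_i\le1\Big\},\qquad W_i(c)=\sum_k|c_k|(1+b_{ki}),$$

and let $z_{ki}=(\Sigma_i^o)^{-1/2}(x_k-\mu_i^o)$. The first lemma is proved in the Appendix. Neither it nor Section 2 uses the assumption $\omega\to0$.

**Lemma 1.** *For each $\eta>0$ there is a $K$ such that, w.h.p., for all $i$ and $c$,*

$$D_i(c)\le(\sqrt\kappa+\eta)\sqrt N\,|c|+KW_i(c). \tag{10}$$

*If $\min_{k,i}|z_{ki}|^2\ge(1-o_P(1))n$, then also $D_i(c)\ge(\sqrt\kappa-\eta)\sqrt N\,|c|-KW_i(c)$.*

It follows that the values of any $v\in\mathcal Q$ with $\int v^2\hat p_i\le1$ can be split as

$$v(x_k)=v_k'+v_k'',\qquad\sum_k(v_k')^2\le(\sqrt\kappa+\eta)^2N,\qquad|v_k''|\le K(1+b_{ki}). \tag{11}$$

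Indeed, let $v_k''$ be $v(x_k)$ truncated at $\pm K(1+b_{ki})$. Then $\sum_kv_k'v(x_k)=|v'|^2+KW_i(v')$, and (10) with $c=v'$ gives (11).

The second lemma says that little weight is assigned to wrong classes. For $s=1,2$, put

$$V_s(\Theta)=\frac1N\sum_{k,i}|r_{ki}-y_{ki}|(1+b_{ki})^s .$$

**Lemma 2.** *(i) For each $R$ there is a $\delta_1(R)>0$ with the following property. Given $\eta>0$, there is a $\delta>0$ such that, w.h.p., $V_1\le\eta$ at every $\Theta$ within distance $\delta_1(R)$ of $B(\delta,R)$.*

*(ii) Uniformly on a sufficiently small fixed ball about $f=0$, one has $V_2\le C\|f\|^2+o_P(1)$.*

*Proof.* Let

$$Z_n=\frac1N\sum_k\Big(b_{ky_k}+b_{ky_k}^2+\sum_{i\ne y_k}e^{-b_{ki}/2}\Big).$$

Since $\omega\to0$, the variable $b_{ky_k}$ tends to zero in probability, and $P(b_{ky_k}>t)\le me^{-t}$. Also $E\sum_{i\ne y_k}e^{-b_{ki}}=\omega$. Hence $EZ_n\to0$.

Suppose that, for some $t\ge0$ and some numbers $e_k\ge0$, the polynomials $h_i=\log(q_i/q_i^o)$ satisfy

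$$|h_i(x_k)|\le b_{ki}/8+t+e_k\qquad\text{for all }k,i. \tag{12}$$

Put $a_k=2e_k+2b_{ky_k}$. For $i\ne y_k$,

$$r_{ki}\le q_i(x_k)/q_{y_k}(x_k)\le\exp(-\tfrac78b_{ki}+2t+a_k).$$

So either $r_{ki}\le e^{2t-3b_{ki}/4}$ or $b_{ki}\le8a_k$. In the second case, for any $T\ge1$, we have either $b_{ki}\le T$, or else $8a_k>T$ and $1+b_{ki}\le16a_k$. The term of $V_s$ with $i=y_k$ is at most $\sum_{i\ne y_k}r_{ki}+2b_{ky_k}+b_{ky_k}^2$. Thus (12) implies

$$V_s\le C_{t,T}Z_n+\frac CN\sum_ka_k^s\,1\{8a_k>T\}. \tag{13}$$

To prove (i), choose a $\delta_1$-net, in $L^2(p_i^o)$, of the set $\{h_i:\Theta\in B(\delta,R)\}$. By (c), and because $\dim\mathcal Q\le CN$, it can be taken to have at most $e^{C_1N}$ elements, where $C_1$ depends on $R$ and $\delta_1$ but not on $\delta$.

Given $\gamma\ge16$, take $\delta$ and $M\ge 1$ from (c). By (5), each element $h$ of the net satisfies $E\exp\big[(\gamma|h(x_k)|-b_{ki}-\log M)_+\big]\le2$. Markov's inequality and a union bound show that, w.h.p., every element satisfies

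$$\sum_k\big(\gamma|h(x_k)|-b_{ki}-\log M\big)_+\le(C_1+1)N .$$

If $\Theta$ is within $\delta_1$ of a point of $B(\delta,R)$, then $h_i$ differs from an element of the net by at most $C_R\delta_1$ in $L^2(\hat p_i)$. This follows from (b) and the comparison of coordinates in Section 2, centered at that point. Split the difference by (11) with $\eta=1$, and fix $\delta_1$ so small that its second part is at most $(1+b_{ki})/16$ and $C_R\delta_1\le1$.

Then (12) holds with $t=1+\log M$ and $e_k=e_k'+e_k''$, where

$$\sum_k e_k'\le m(C_1+1)N/\gamma,\qquad \sum_k(e_k'')^2\le CN.$$

By (13), $V_1\le C_{t,T}Z_n+C(C_1+1)/\gamma+C/T$. Taking $\gamma$ and $T$ large proves (i).

To prove (ii), write $h_i=\hat h_i+f_i$. By (4), $\hat h_i(x_k)$ is within $C$ of $\hat h_i^{(k)}(x_k)$, and $\hat\Theta^{(k)}$ is independent of $x_k$. Let

$$\hat e_k=\max_i\big(|\hat h_i^{(k)}(x_k)|-b_{ki}/16-t\big)_+ .$$

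Fact (c) with $\gamma=16$, together with (5), gives $E[\hat e_k^2;\ \hat\Theta^{(k)}\in B(\delta,R_0)]\le Ce^{-16t}$ for a small fixed $\delta$. Split $f_i$ by (11) with $\eta=1$. For small $\|f\|$ we obtain (12), with $t+C$ in place of $t$ and with $\sum e_k^2\le CN\|f\|^2+2\sum\hat e_k^2$. Now (13) gives

$$V_2\le C_tZ_n+C\|f\|^2+\frac CN\sum_k\hat e_k^2.$$

Let $n\to\infty$ and then $t\to\infty$. ∎

By (7), (8) and (10), whenever $V_1$ is small,

$$\|\Theta^+-\hat\Theta\|\le C\|\nabla G\|\le C\sqrt{V_1}. \tag{14}$$

Fix a small closed ball $\mathcal U=\{\|f\|\le\delta_0\}$ on which $\nabla^2\Psi\ge I/2$ and both parts of Lemma 2 apply. Since $\hat\Theta\in B(\delta,R_0)$ w.h.p. for every $\delta$, we have, uniformly on $\mathcal U$,

$$V_1=o_P(1),\qquad\|\nabla G\|=o_P(1),\qquad\Lambda(f)-\Lambda(0)\le o_P(1)-\tfrac14\|f\|^2. \tag{15}$$

Three consequences hold for every $\kappa$. A maximizer of $\Lambda$ over $\mathcal U$ is w.h.p. interior, and so is a solution. All solutions in $\mathcal U$ satisfy $\|f\|=o_P(1)$, uniformly. And, by (14) and Lemma 2(i), all solutions in $B(\delta,R)$ lie in $\mathcal U$ w.h.p. when $\delta$ is small.

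Let $\beta(f)$ be the least number such that $\operatorname{Var}_k(u)\le\beta(f)\sum_i\alpha_i^ou_i^2$ for all $k$ and $u$. Since

$$\operatorname{Var}_k(u)\le\tfrac14\max_{i,j}(u_i-u_j)^2\le\beta\sum_i\alpha_i^ou_i^2,$$

we always have $\beta(f)\le\beta$.

**Lemma 3.** *For each $\eta>0$ there is a fixed ball about $f=0$ on which, w.h.p., $\|\nabla^2G(f)\|\le\kappa\beta(f)+\eta$.*

*Proof.* Let $\|v\|=1$, and split each $v_i$ by (11) with a parameter $\eta'$. To the first parts apply the definition of $\beta(f)$. To the second parts apply

$$\operatorname{Var}_k(u)\le\sum_ir_{ki}(u_i-u_{y_k})^2\le2\sum_i|r_{ki}-y_{ki}|\,u_i^2 .$$

By (7) and Minkowski's inequality,

$$\langle\nabla^2G\,v,v\rangle^{1/2}\le(1+o_P(1))\sqrt{\beta(f)}\,(\sqrt\kappa+\eta')+CK\sqrt{V_2}.$$

Choose $\eta'$ small, which fixes $K$. Then choose the ball by Lemma 2(ii). ∎

*Proof of Theorem 1.* Let $\Theta^*$ maximize $\Lambda$ over $\mathcal U$. We have seen that it is a solution with $\|\Theta^*-\hat\Theta\|=o_P(1)$. By Lemma 3, $\nabla^2\Lambda\le-(1-\rho-o_P(1))I$ there, so the maximum is strict.

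Consider the ball $\|\Theta-\hat\Theta\|\le\delta_2$. By (8), (15) and the comparison of coordinates, w.h.p. $\nabla\Phi_1=\nabla^2G+O(\delta_2)$ throughout this ball. The operator $\nabla^2G$ is symmetric, with spectrum in $[0,\rho+\eta]$ once $\delta_2$ is small. For small $\eta$ and $\delta_2$ it follows that $\|\nabla\Phi_\epsilon\|\le\lambda$ on the ball. Therefore, once an iterate is within $\delta_2/2$ of $\hat\Theta$, each further step reduces its distance to $\Theta^*$ by the factor $\lambda$.

It remains to show that this happens after a bounded number of steps. Put $R'=R+2R_0$ and take $\delta_2\le\delta_1(R')$. By Lemma 2(i) and (14), we can choose $\delta\le\delta_2$ so that w.h.p. $\|\Theta^+-\hat\Theta\|\le\delta_2^2$ for all $\Theta$ within $\delta_2$ of $B(3\delta,R')$. For these $\Theta$ the standardized length of $\mu_i^+-\mu_i$ is at most $C\delta_2$. Hence $\|\Phi_1(\Theta)-\hat\Theta\|\le C\delta_2^2$.

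If $\Theta^{(1)}\in B(\delta,R)$, the points $\hat\Theta+(1-\epsilon)^l(\Theta^{(1)}-\hat\Theta)$ lie in $B(3\delta,R')$. Induction on $l$ now gives

$$\big\|\Theta^{(l+1)}-\hat\Theta-(1-\epsilon)^l(\Theta^{(1)}-\hat\Theta)\big\|\le\frac{C\epsilon\,\delta_2^2}{1-|1-\epsilon|}\le\frac{\delta_2}4,$$

provided $\delta_2$ was chosen small enough. In particular, all iterates have positive proportions and positive-definite covariances. As $\|\Theta^{(1)}-\hat\Theta\|\le C_R$, assertion (ii) follows. Any solution in $B(\delta,R)$ is a fixed point of $\Phi_\epsilon$, so by (ii) it equals $\Theta^*$. ∎

## 4. The sharpness results.

A parameter $\Theta$ *classifies* the sample by assigning each $x_k$ to a class with the largest $r_{ki}$. In the next theorem the true covariances are equal, but the fitted covariances remain unrestricted.

**Theorem 2.** *Assume (A), with $m=2$, $\Sigma_1^o=\Sigma_2^o$, $\kappa>0$ and $N\omega\to\infty$.*

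*(i) If $\rho<1$, the spectral radius of $\nabla\Phi_\epsilon(\Theta^*)$ converges in probability to $\lambda(\epsilon)$ for every $\epsilon>0$. The limiting rate is thus $\rho$ for $\epsilon=1$. It is least, and equal to $\rho/(2-\rho)$, for $\epsilon=2/(2-\rho)$.*

*(ii) If $\rho>1$, there is a $c>0$ such that, for $R\ge R_0$ and every sufficiently small $\delta$, w.h.p. $B(\delta,R)$ contains at least $e^{cN\omega}$ solutions of (1), no two of which classify the sample alike. Each of these is a strict local maximum of $L$, and (2) converges locally to each for all $0<\epsilon<2$. The total number of classifications given by solutions in $B(\delta,R)$ is $e^{O_P(N\omega)}$.*

**Corollary.** *For any $m\ge2$, any proportions, and any $\kappa$ with $\rho>1$, there are mixtures satisfying (A) for which the number of strict local maxima of $L$ in $B(\delta,R_0)$ tends to infinity in probability, for every $\delta$.*

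We begin with some consequences of the hypotheses of the theorem. By affine invariance, take $\Sigma_i^o=I$ and $\mu_2^o=-\mu_1^o=(\Delta/2,0,\dots,0)$. Write $x_k=(s_k,w_k)$ with $s_k\in\mathbb R$. The true log-odds are $A_k=\Delta s_k+\log(\alpha_2^o/\alpha_1^o)$, and $b_{k1}+b_{k2}=|A_k|+O(1)$. Put $\sigma_k=y_{k2}-y_{k1}$.

Let $\mathcal F$ be the $\sigma$-field generated by the labels and the $w_k$. Given $\mathcal F$, the variables $\sigma_k\Delta s_k$ are independent, with density

$$\frac{1}{\Delta\sqrt{2\pi}}\exp\Big(-\frac{\Delta^2}8+\frac a2-\frac{a^2}{2\Delta^2}\Big),\qquad a\in\mathbb R. \tag{16}$$

Hence $\omega$ is of order $\Delta^{-1}e^{-\Delta^2/8}$. The conditional density of $\sigma_kA_k$ is at most $C\omega e^{a/2}$ everywhere, and it is at least a constant times $\omega$ on each bounded interval. Since $N\omega\to\infty$, we have $\Delta^2=O(\log N)$. Thus $|z_{ki}|^2=(1+o_P(1))n$ and $A_k=O_P(\log N)$, uniformly in $k$, and both halves of Lemma 1 apply.

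Let $\xi_k$ be the logarithm of the ratio of the $w$-marginals of $\hat p_2$ and $\hat p_1$ at $w_k$. It is $\mathcal F$-measurable, and uniformly in $k$,

$$\log\frac{\hat q_2(x_k)}{\hat q_1(x_k)}=A_k+\xi_k+o_P(1). \tag{17}$$

To see this, factor $\hat p_i$ into its $w$-marginal and the conditional density of $s$. The latter is given by least-squares regression within class $i$. Given $\mathcal F$, the error of the fitted value at $w_k$ is centered normal, with variance $O(n/N)=O(1/n)$ for all $k$ w.h.p. The residual variance is $1+O_P(1/n)$. As $\max_k|s_k|=O_P(\sqrt{\log N})$, (17) follows.

The pairs $(w_k,y_k)$ are a sample from a mixture with two identical components, for which the $b_{ki}$ are constants. Apply (b), (c) and (11) to that mixture for the first bound below, and (4) and (c) for the second:

$$\sum_k\xi_k^2\le CN\ \text{ w.h.p.},\qquad\sum_ke^{|\xi_k|}=O_P(N). \tag{18}$$

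Define $U_k\in\mathcal Q^2$ by $\langle U_k,v\rangle=v_2(x_k)-v_1(x_k)$. Then $\|\sum_k d_kU_k\|^2=\sum_iD_i(d)^2/\hat\alpha_i$. Since $\kappa(1/\alpha_1^o+1/\alpha_2^o)=4\rho$, Lemma 1 gives $\|U_k\|^2=(4\rho+o_P(1))N$, uniformly in $k$.

Call a family of random vectors $d$ *admissible* if their entries are bounded and $\sum_k|d_k|(1+|A_k|)=O_P(N\omega)$, uniformly over the family. For such vectors $|d|^2=O_P(N\omega)$ and $W_i(d)^2/N=o_P(N\omega)$. Lemma 1 and polarization therefore give, uniformly over admissible families,

$$\frac1N\Big\langle\sum_kd_kU_k,\sum_kd_k'U_k\Big\rangle=4\rho\sum_kd_kd_k'+o_P(N\omega). \tag{19}$$

Suppose that $d$ and the indicator of a set $S$ are admissible, and let $v=N^{-1}\sum d_kU_k$. Taking for $d'$ a suitable vector of signs on $S$, we get

$$\sum_{k\in S}\big|\langle U_k,v\rangle-4\rho d_k\big|=o_P(N\omega). \tag{20}$$

Finally, let $\ell_k=\log(r_{k2}/r_{k1})$ be the fitted log-odds. These equal the left side of (17) plus $\langle U_k,f\rangle$. Put

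$$F(\ell)=\ell-2\rho\tanh(\ell/2).$$

**Lemma 4.** *As $\Theta$ ranges over the solutions in $\mathcal U$, the vectors $c_k=r_{k2}-y_{k2}$ form an admissible family. For each $\tau\in(0,1)$ there is a $c_\tau>0$ such that, w.h.p., every such solution has a set $S$ of indices with $c_\tau N\omega\le|S|\le CN\omega$ on which $|A_k|\le C$ and $|F(\ell_k)|\le\tau$.*

*Proof.* Let

$$X=\sum_k|c_k|(1+|A_k|),\qquad Z=\sum_ke^{|\xi_k|}(1+|A_k|)\min\{1,e^{-3\sigma_kA_k/4}\}.$$

By (16) and (18), $Z=O_P(N\omega)$. Since $X$ is of the same order as $NV_1$, (14) and (15) give $N\|f\|^2\le CX$ at a solution.

By (11), and because $\|f\|=o_P(1)$, we have $|\langle U_k,f\rangle|\le(1+|A_k|)/8+e_k$ with $\sum e_k^2\le CN\|f\|^2$. Also $|c_k|\le\min\{1,e^{-\sigma_k\ell_k}\}$. Let $T\ge1$. By (17), the indices with $\sigma_kA_k\le T$ or $e_k\le|A_k|/8$ contribute at most $C_TZ$ to $X$. Each remaining index contributes at most $2|A_k|\le128e_k^2/T$. Hence $X\le C_TZ+CX/T$. Taking $T$ large, we find that w.h.p. all solutions in $\mathcal U$ satisfy

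$$X\le CZ,\qquad N\|f\|^2\le CZ. \tag{21}$$

This proves the first assertion.

By (18) there is a constant $t$ such that w.h.p. $|\xi_k|\le t$ for at least half of the indices. Let

$$S_0=\{k:\ |\xi_k|\le t,\ |A_k+\xi_k-2\rho\sigma_k|\le\tau/2\}.$$

Given $\mathcal F$, the size of $S_0$ is a sum of independent indicators. By (16) and Chebyshev's inequality, w.h.p. it lies between $2c_\tau N\omega$ and $CN\omega$, for some $c_\tau>0$.

At a solution, $f=\nabla G+O(\|f\|^2)$ and $\nabla G=N^{-1}\sum c_kU_k$. By (19) and (21), the remainder contributes $O_P(N\omega^{3/2})$ to $\sum_{S_0}|\langle U_k,f\rangle-4\rho c_k|$. So (20) shows that this sum is $o_P(N\omega)$. As $2c_k=\tanh(\ell_k/2)-\sigma_k$, we conclude from (17) that

$$\sum_{k\in S_0}\big|F(\ell_k)-(A_k+\xi_k-2\rho\sigma_k)\big|=o_P(N\omega).$$

Removing $o_P(N\omega)$ indices from $S_0$ leaves the required set $S$. ∎

*Proof of Theorem 2.* Let $g(\ell)=\log\cosh(\ell/2)$. Then $G=N^{-1}\sum_kg(\ell_k)$ up to an affine function of $f$, and $g''(\ell_k)=r_{k1}r_{k2}$.

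*Part (i).* Here $|F(\ell)|\ge(1-\rho)|\ell|$. By Lemma 4, $\min_k|\ell_k|=o_P(1)$ at $\Theta^*$. For a minimizing index,

$$\|\nabla^2G\|\ge g''(\ell_k)\|U_k\|^2/N=\rho-o_P(1).$$

Lemma 3 gives the opposite inequality. The extreme eigenvalues of $(\nabla^2\Psi)^{-1}\nabla^2G$ are therefore $0$ and $\rho+o_P(1)$, and (i) follows from (9).

*Part (ii).* We add to $\Lambda$ a small reward for agreeing with a prescribed classification. We first show that the reward is constant near the new maximizer, which is thus a local maximum of $\Lambda$ itself. We then show that this maximizer follows most of the prescription.

Since $\rho>1$, $F$ has a unique positive zero $\ell^*$. It is negative on $(0,\ell^*)$, and $F'=1-4\rho g''$ is positive at $\ell^*$. Choose $0<t_0<t_1<\ell^*$ with

$$4\rho g''(t_0)>1>4\rho g''(t_1).$$

Choose a smooth, odd, non-decreasing function $\chi$ that equals a constant $\chi_0>0$ on $[t_0,\infty)$. After multiplying it by a small constant, we may assume that

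$$4\rho(g''-|\chi''|)>1\ \text{ on }[-t_0,t_0],\qquad2\chi_0<-\frac{\ell F(\ell)}{2\rho}\ \text{ for }t_0\le\ell\le t_1. \tag{22}$$

The functions $g\pm\chi$ are then convex.

For $\pi\in\{-1,0,1\}^N$ with at most $CN\omega$ non-zero entries, let $f^\pi$ maximize

$$\Lambda_\pi=\Lambda+\frac1N\sum_k\pi_k\chi(\ell_k)$$

over $\mathcal U$. By (15), $\|f^\pi\|=o_P(1)$ uniformly in $\pi$. Thus w.h.p. each $f^\pi$ is an interior critical point of $\Lambda_\pi$.

Fix $k$ and put $\tilde g=g+\pi_k\chi$. For $|z|\le2t_1$, add $zU_k/\|U_k\|^2$ to $f^\pi$. This stays in $\mathcal U$ and changes $\ell_k$ by $z$. The first-order change in $\Lambda_\pi$ vanishes, and the terms with indices other than $k$ are convex. Maximality therefore gives

$$\tilde g(\ell_k+z)-\tilde g(\ell_k)-z\tilde g'(\ell_k)\le(1+o_P(1))\frac{z^2}{8\rho}, \tag{23}$$

uniformly in $\pi$, $k$ and $z$.

Letting $z\to0$ and using the first condition in (22), we see that $|\ell_k|>t_0$. If $|\ell_k|\le t_1$, the choice $z=-2\ell_k$ gives

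$$\ell_k\tanh(\ell_k/2)-2\chi_0\le(1+o_P(1))\frac{\ell_k^2}{2\rho},$$

contrary to the second condition in (22). Hence, w.h.p., $|\ell_k|>t_1$ for every $k$ at every $f^\pi$.

It follows that $\Lambda_\pi-\Lambda$ is constant near $f^\pi$, so $f^\pi$ solves (1). It also follows that $\beta(f^\pi)\le4\beta g''(t_1)$. By Lemma 3, w.h.p. the eigenvalues of $(\nabla^2\Psi)^{-1}\nabla^2G$ at $f^\pi$ are at most $4\rho g''(t_1)+o_P(1)<1$. Thus $f^\pi$ is a strict local maximum. By (9), $\nabla\Phi_\epsilon$ has spectral radius less than 1 there for $0<\epsilon<2$, which implies local convergence. All the $f^\pi$ lie in $B(\delta,R_0)$ w.h.p.

We now count them. Apply Lemma 4 to $f^0$, which maximizes $\Lambda$ itself, and obtain the set $S$. From here on $\ell_k$ denotes the log-odds at $f^0$, so that $t_1<|\ell_k|\le2\rho+1$ on $S$. Let $\pi$ equal $\pm1$ on $S$ and $0$ elsewhere. Put

$$S'=\{k\in S:\pi_k\ell_k<0\},\qquad v=-\frac1{2\rho N}\sum_{k\in S'}\ell_kU_k .$$

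By (20), passing from $f^0$ to $f^0+v$ replaces $\ell_k$ by $-\ell_k$ on $S'$ and leaves it unchanged on $S\setminus S'$, up to errors whose absolute values sum to $o_P(N\omega)$. By (19), $N\|v\|^2=\sum_{S'}\ell_k^2/\rho+o_P(N\omega)$.

Use $\nabla\Lambda(f^0)=0$, the convexity of $g$ for $k\notin S$, and its Lipschitz continuity for $k\in S$. This gives

$$N\big[\Lambda(f^0+v)-\Lambda(f^0)\big]\ge-\sum_{k\in S'}\frac{\ell_kF(\ell_k)}{2\rho}-o_P(N\omega)\ge-2\tau|S|-o_P(N\omega).$$

Since $\chi$ is Lipschitz, we conclude that, uniformly in $\pi$,

$$N\Lambda_\pi(f^\pi)\ge N\Lambda_\pi(f^0+v)\ge N\Lambda(f^0)+(\chi_0-2\tau)|S|-o_P(N\omega).$$

Suppose that the signs of the log-odds at $f^\pi$ disagree with $\pi$ at $J$ points of $S$. Since $f^0$ maximizes $\Lambda$,

$$N\Lambda_\pi(f^\pi)\le N\Lambda(f^0)+\chi_0(|S|-2J).$$

Take $\tau<\min\{1,\chi_0/20\}$. Then w.h.p. $J\le|S|/10$ for every $\pi$. So the Hamming balls of radius $|S|/10$ about the classifications of $S$ given by the $f^\pi$ cover $\{-1,1\}^S$. Each ball has at most $2^{|S|/2}$ points. There are therefore at least $2^{|S|/2}\ge e^{cN\omega}$ different classifications.

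For the upper bound, recall that the solutions in $B(\delta,R)$ lie in $\mathcal U$. By (21), the set $H$ of points misclassified by such a solution satisfies $\sum_{H}|A_k|\le2X\le CZ$. The number of such sets is at most

$$e^{CZ}\prod_k\big(1+e^{-|A_k|}\big)\le e^{(C+1)Z}=e^{O_P(N\omega)}.\qquad∎$$

*Proof of the corollary.* Number the classes so that the pair $1,2$ attains the maximum in (3), and choose these two components as in Theorem 2. Their observations form a two-class sample of size $(\alpha_1^o+\alpha_2^o+o_P(1))N$, with the same value of $\rho$. Give class $i\ge3$ covariance $I$ and mean $(it,0,\dots,0)$.

Fix $n$, the labels and the centered observations, and measure each $\mu_i$ from $\mu_i^o$. As $t\to\infty$, the function $\Lambda$ converges with two derivatives, uniformly on compact sets. Its limit is the sum of a two-class objective and $m-2$ one-class objectives. The latter have non-degenerate maxima at the labelled estimates. The former, after rescaling the proportions, has the non-degenerate maxima $f^\pi$ constructed above. These finitely many maxima persist for large $t$. It suffices to choose $t=t_n$ so large that, w.h.p., they persist and move by $o(1)$. ∎

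## 5. Concluding remarks.

Peters and Walker [13] valued a step-size that can be chosen without knowing the true means and covariances. For widely separated mixtures with $\rho<1$, the choice $\epsilon=2/(2-N_*/N)$ has this property, since it involves only $n$, $N$ and the proportions. Under the hypotheses of Theorem 2 it is asymptotically the best constant step-size. For example, with two equally likely classes and $N\sim n^2$, the limiting rate is $1/2$ for $\epsilon=1$ and $1/3$ for $\epsilon=4/3$. The fixed-dimension theory would suggest a rate of zero for $\epsilon=1$.

The threshold belongs to the likelihood equations and can be moved by changing them. Replace $r_{ki}$ by weights proportional to $q_i(x_k)^{1/T}$ for a fixed $T\ge1$, as in Ueda and Nakano [18]. Lemma 2 then holds with $e^{-b_{ki}/2T}$ in the definition of $Z_n$, and the second formula in (7) acquires the factor $1/T$. The proof of Theorem 1 shows that, under (A), the modified equations have a unique consistent solution whenever $T>\rho$.

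Our results concern only a neighborhood of the true parameters. They do not treat the case $\rho=1$, and the exact rate is proved only for two components with equal true covariances. When the overlap does not tend to zero, the ambiguous observations interact and our argument for (19) no longer applies. We expect the critical sample size to depend on the separation in that case, but we have not determined it.

## Appendix

We prove Lemma 1. The ordering of coefficients by size, followed by a union bound, is modelled on the restricted isometry estimate of Adamczak et al. [1], which Fengler and Jung [9] applied to quadratic features. The additional point here is that (5) accounts for observations from the other classes at the price of the weights $b_{ki}$.

Fix $i$ and omit it from $b_{ki}$, $z_{ki}$ and $W_i$. Let $0<\eta<1/4$. It suffices to prove the lemma with $C\eta$ in place of $\eta$. In this appendix $\mathcal Q$ carries the inner product of $L^2(p_i^o)$, and $T_k\in\mathcal Q$ represents evaluation at $x_k$. Put

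$$Y(c)=\sum_kc_kT_k,\qquad P(c)=\Big(\sum_kc_k^2\|T_k\|^2\Big)^{1/2}.$$

Call $c\ne0$ a *grid vector* if each non-zero entry is $\pm(1-\eta)^j$ for some integer $j\ge0$, called its level. List its support as $k_1,\dots,k_s$ in order of decreasing $|c_k|$, breaking ties by index. Let $Y_l$ be the sum of the first $l$ terms of $Y(c)$. Put $\zeta_l=\langle T_{k_l},Y_{l-1}\rangle/\|Y_{l-1}\|$, with $\zeta_l=0$ if $Y_{l-1}=0$.

For fixed $c$, the number $\zeta_l$ is the value at $x_{k_l}$ of a polynomial of norm at most 1 that is determined by the earlier points. By (a) and (5),

$$E\exp\sum_{l\le s}\big(|\zeta_l|/C_0-b_{k_l}\big)\le2^s .$$

If $k_l$ is the $a$-th index of level $j$, assign it the cost $u_l=2\log(4N/a)+j\,1\{a=1\}$. At most $\prod_j(2N)^{s_j}/s_j!$ grid vectors have $s_j$ entries of level $j$ for each $j$. By Markov's inequality, the probability that some grid vector violates

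$$\sum_{l\le s}|\zeta_l|\le C_0\sum_{l\le s}(b_{k_l}+u_l) \tag{24}$$

is at most

$$\prod_{j\ge0}\Big(1+e^{-j}\sum_{s=1}^N\frac{s!}{(4N)^s}\Big)-1=O(1/N).$$

Assume from now on that (24) holds for all grid vectors. An initial segment of a grid vector is a grid vector with the same ordering and costs. Summation by parts therefore gives

$$X:=\sum_l|c_{k_l}||\zeta_l|\le C_0\sum_l|c_{k_l}|(b_{k_l}+u_l).$$

Suppose that $|c|\le1$, so that $s_j\le\min\{N,(1-\eta)^{-2j}\}$. For any $\tau>0$ we have $2\log(4N/a)\le C_\tau+\tau(N/a)^{1/4}$. Moreover,

$$\sum_j(1-\eta)^j\sum_{a\le s_j}\Big(\frac Na\Big)^{1/4}\le\frac43\sum_j\min\big\{(1-\eta)^jN,\ (1-\eta)^{-j/2}N^{1/4}\big\}\le C_\eta\sqrt N,$$

and $\sum_jj(1-\eta)^j\le C_\eta$. Choosing $\tau$ small, we obtain $4X\le\eta\sqrt N+KW(c)$ for large $N$, with $K$ depending only on $\eta$.

Let $Y^*=\max_l\|Y_l\|$. Expanding the squares gives

$$(Y^*)^2\le P^2+2Y^*X,\qquad\|Y(c)\|^2\ge P^2-2Y^*X.$$

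Hence $Y^*\le P+2X$, and so

$$\big|\,\|Y(c)\|-P(c)\big|\le4X\le\eta\sqrt N+KW(c) \tag{25}$$

for all grid vectors with $|c|\le1$.

To pass to arbitrary $c$, put $Q(c)=\eta\sqrt N|c|+KW(c)$, and let $M$ be the maximum of $\|Y(c)\|/(P(c)+Q(c))$ over $|c|=1$. Round the entries of a unit vector $c$ toward zero to get a grid vector $c'$ with $|c_k-c_k'|\le\eta|c_k|$. Applying (25) to $c'$ and the definition of $M$ to $c-c'$ gives $M\le1+\eta M$, so $M\le2$. The same decomposition and homogeneity now give

$$\big|\,\|Y(c)\|-P(c)\big|\le3\eta P(c)+2Q(c)\qquad\text{for all }c. \tag{26}$$

Next we estimate $P$. Summing squares in the Hermite basis gives $\|T_k\|^2=1+n/2+|z_k|^4/2$. By (5), $E\exp(t|z_k|^2-b_k)\le(1-2t)^{-n/2}$ for $0<t<1/2$. Taking $t$ small, we find that w.h.p.

$$|z_k|^2\le(1+\eta)n+C_\eta(b_k+\log N)\qquad\text{for all }k .$$

As $n/\sqrt2=(\sqrt\kappa+o(1))\sqrt N$, it follows that

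$$P(c)\le(\sqrt\kappa+C\eta)\sqrt N|c|+C_\eta W(c).$$

Under the additional hypothesis of the lemma we also have $P(c)\ge(\sqrt\kappa-o_P(1))\sqrt N|c|$. Together with (26), these bounds prove both inequalities with $\|Y(c)\|$ in place of $D_i(c)$.

Finally, $\|Y(c)\|$ and $D_i(c)$ are the norms of the same functional on $\mathcal Q$, relative to $L^2(p_i^o)$ and $L^2(\hat p_i)$ respectively. By (b), a polynomial of norm 1 in either space is the sum of a constant bounded by $C$ and a polynomial of norm at most $1+o_P(1)$ in the other. Each of the two quantities is therefore at most $1+o_P(1)$ times the other, plus $C\sum_k|c_k|$. This proves Lemma 1. ∎
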